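# Exact strong laws for the residual-based estimator of the innovation density in nonlinear autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each time the parameter of an autoregression is re-estimated, all the residuals move. We determine the effect of this motion on the strong laws of the residual-based kernel density estimator. We consider geometrically $\beta$-mixing models with $q$ parameters, a Lipschitz innovation density, and a smooth autoregression function whose gradient satisfies a no-atom condition. The bandwidth $h_n$ is regularly varying with negative index, and the parameter estimator has a sufficiently accurate linear expansion. If $nh_n/\log n\to\infty$, the law of the iterated logarithm holds with $\log\log n$ replaced by $\log\log n+\min(q,2)\log_+\{1/(\sqrt n h_n)\}$. In the same range, the exact uniform law for observable innovations remains true in probability. It can fail almost surely, and we find the exact upper and lower limits. For nonnegative kernels and $nh_n/\log\log n\to\infty$, strong consistency at a point of positive density holds if and only if $nh_n/\log n\to\infty$. A threshold model, which violates the no-atom condition, has a different constant.

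Key words: density estimation; law of the iterated logarithm; nonlinear autoregressive model; residuals.

AMS subject classifications: 60F15, 62G07, 62M10.

Running headline: Strong laws for residual density estimators.

## 1 Introduction

We study the almost sure behavior of kernel estimators of the innovation density in the model
$$X_t=m(\mathbf X_{t-1};\theta)+e_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}).\tag{1.1}$$
Here $\theta\in\Theta\subset\mathbb R^q$ is unknown, the $e_t$ are iid with density $f$, and $e_t$ is independent of $\mathcal F_{t-1}=\sigma(X_s:s<t)$. For a kernel $K$ and a bandwidth $h_n$, put
$$\hat f_n(u;\vartheta)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{X_t-m(\mathbf X_{t-1};\vartheta)-u}{h_n}\Big).$$
The oracle estimator is $f_n=\hat f_n(\cdot;\theta)$. The residual-based estimator is $\hat f_n=\hat f_n(\cdot;\hat\theta_n)$, where $\hat\theta_n$ estimates $\theta$.

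Under standard regularity conditions, the oracle satisfies, almost surely,
$$\limsup_{n\to\infty}\pm\sqrt{\frac{nh_n}{2\log\log n}}\{f_n(u_0)-\mathrm Ef_n(u_0)\}=\|K\|_2f(u_0)^{1/2},\tag{1.2}$$
$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{2\log h_n^{-1}}}\|f_n-\mathrm Ef_n\|_\infty=\|K\|_2\|f\|_\infty^{1/2}.\tag{1.3}$$
See Hall (1981) and Deheuvels & Mason (1994) for (1.2), and Giné & Guillou (2002) for (1.3). Both laws allow bandwidths almost as small as $1/n$.

Does $\hat f_n$ obey the same laws? A new observation adds one point to the sample of innovations, but it displaces every residual. A strong law concerns all sample sizes at once, so it may detect this motion even when a limit theorem at a single sample size does not.

Earlier work mostly proceeds by showing that $\hat f_n-f_n$ is negligible. Liebscher (1999) did so almost surely on compact sets, for $h_n\ge cn^{-1/5}$. Müller et al. (2005) treated weighted $L_1$ norms. Kato (2009), our starting point, bounded the difference on the whole line. He deduced that (1.3) holds for $\hat f_n$ in probability, essentially when $\sqrt nh_n\to\infty$, and remarked that his bound has an almost sure version. Liu & Zhang (2020) studied the classical law of the iterated logarithm for $\hat f_n$. Hilgert & Portier (2012) obtained almost sure rates for a recursive estimator, in which old residuals are never revised.

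The closest precedent for our answer is Deheuvels (1997). He showed that local increments of the uniform quantile process obey a different strong law from those of the empirical process, with a change of regime at $h_n=n^{-1/2}$. A quantile increment is essentially an empirical increment at a randomly moving point, so the one-parameter phenomenon and its normalization are his. We know of no such result for several parameters or for the supremum norm of $\hat f_n$.

Under the conditions of Section 2, we find the exact counterparts of (1.2) and (1.3) throughout the range $nh_n/\log n\to\infty$. Below $n^{-1/2}$, an extra term appears in the normalization. It grows with the number of effective parameters, but stops growing at two, the dimension of a Brownian path. For instance, consider a zero-mean linear AR($p$) model fitted by least squares, with $h_n=n^{-\delta}$ and $1/2<\delta<1$. The lower limit in (1.3) is unchanged. The upper limit is multiplied by $\{2-1/(2\delta)\}^{1/2}$ if $p=1$, and by $(3-1/\delta)^{1/2}$ for every $p\ge2$.

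At these bandwidths a residual typically lies many bandwidths away from its innovation, so we do not compare $\hat f_n$ with $f_n$. We view $\hat f_n$ as a random field evaluated along the path of $\hat\theta_n$. A local limit argument separates the field from the path, although both come from the same data. For the lower bounds we adapt the comparison between a log partition function and replica overlaps that is used for directed polymers (Carmona & Hu, 2002; Comets et al., 2003).

Section 2 states the results, Section 3 treats examples, and Section 4 contains the proofs. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, $[a]$ for the integer part, $I(\cdot)$ for an indicator, and $v\cdot w$ for the inner product.

## 2 Main results

### 2.1 Strong laws

Let $\dot m$ be the gradient of $m$ in the parameter, and put $\dot m_t=\dot m(\mathbf X_{t-1};\theta)$. We use the following conditions.

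**(C1)** $\{X_t\}$ is stationary, and its $\beta$-mixing coefficients $\beta(j)$ decay exponentially.

**(C2)** The function $m$ is Borel measurable. On a ball in $\Theta$ centered at $\theta$, it is differentiable in $\vartheta$, with $\|\dot m(\mathbf x;\vartheta)\|\le M(\mathbf x)$ and $\|\dot m(\mathbf x;\vartheta)-\dot m(\mathbf x;\vartheta')\|\le M(\mathbf x)\|\vartheta-\vartheta'\|$. Here $M\ge1$ and $\mathrm EM(\mathbf X_0)<\infty$.

**(C3)** The density $f$ is Lipschitz and has a finite absolute moment of some positive order.

**(C4)** $K$ is right-continuous, has bounded variation, vanishes outside $[-1,1]$ and integrates to one. The sequence $h_n$ is regularly varying with index $-\delta$, where $0<\delta\le1$.

**(C5)** Almost surely,
$$\hat\theta_n-\theta=S_n/n+o(h_n\wedge n^{-1/2}),\qquad S_n=\sum_{t=1}^n\psi_t.\tag{2.1}$$
Here $\psi_t=\psi(e_t,\mathbf X_{t-1})$ satisfies $\mathrm E[\psi_t|\mathcal F_{t-1}]=0$, has a nonsingular covariance matrix, and has a finite moment of some order $\kappa>2$.

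**(C6)** For every $v\ne0$, the variable $v\cdot\dot m_1$ either has no atoms or is almost surely a nonzero constant.

By Stout's (1970) law of the iterated logarithm for stationary ergodic martingale differences, (C5) implies
$$\|\hat\theta_n-\theta\|=O\{(n^{-1}\log\log n)^{1/2}\}\quad\text{a.s.}\tag{2.2}$$
Smooth estimators have a remainder $O(n^{-1}\log\log n)$ in (2.1), which suffices for every bandwidth considered here; see Section 3. A remainder of order about $n^{-3/4}$, typical of least absolute deviation estimators, suffices when $\delta<3/4$. Compared with Kato (2009), we assume more regularity of $m$, $f$, $h_n$ and $\hat\theta_n$, but we allow discontinuous and signed kernels.

Let $d$ be the dimension of the smallest affine subspace carrying the law of $\dot m_1$. Under (C6), $d=q-1$ if some $v\cdot\dot m_1$ is a nonzero constant, as in a model with an intercept. Otherwise $d=q$.

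We also allow the model to be refitted less often. Fix $0<\alpha\le1$ and let $\mathcal T=\{[j^{1/\alpha}]:j\ge1\}$ be the set of refitting times. From now on,
$$\hat f_n=\hat f_n(\cdot;\hat\theta_{\nu(n)}),\qquad \nu(n)=\max\{t\in\mathcal T:t\le n\}.$$
The usual estimator is the case $\alpha=1$. Put $D_n=\hat f_n-\mathrm Ef_n$ and
$$L_n=\log\log n,\qquad N_n=1\vee\frac1{\sqrt nh_n},\qquad \Gamma_n(k)=\{(k\wedge2)\log N_n\}\wedge(\alpha\log n).$$
If $\alpha=1$ and $nh_n\ge1$, then $\Gamma_n(k)=(k\wedge2)\log N_n$.

**Theorem 2.1.** *Assume (C1)–(C6), $nh_n/\log n\to\infty$ and $f(u_0)>0$. Then, for either sign,*
$$\limsup_{n\to\infty}\pm\sqrt{\frac{nh_n}{2\{L_n+\Gamma_n(q)\}}}\,D_n(u_0)=\|K\|_2f(u_0)^{1/2}\quad\text{a.s.}\tag{2.3}$$

**Theorem 2.2.** *Assume (C1)–(C6) and $nh_n/\log n\to\infty$. Then, almost surely,*
$$\limsup_{n\to\infty}\sqrt{\frac{nh_n}{2\{\log h_n^{-1}+\Gamma_n(d)\}}}\,\|D_n\|_\infty=\|K\|_2\|f\|_\infty^{1/2},\tag{2.4}$$
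$$\liminf_{n\to\infty}\sqrt{\frac{nh_n}{2\log h_n^{-1}}}\,\|D_n\|_\infty=\|K\|_2\|f\|_\infty^{1/2}.\tag{2.5}$$
*Moreover, the sequence in (2.5) converges in probability to the right-hand side.*

The last assertion extends the exact weak rate in Kato's Proposition 2.1 from bandwidths above $n^{-1/2}$ to bandwidths above $n^{-1}\log n$. Evaluating $\Gamma_n$ gives the following corollary.

**Corollary 2.1.** *Assume (C1)–(C6), $nh_n/\log n\to\infty$ and $\alpha=1$.*

*(a) The upper limit of the sequence in (2.5) is almost surely*
$$\Big\{1+(d\wedge2)\Big(1-\frac1{2\delta}\Big)_+\Big\}^{1/2}\|K\|_2\|f\|_\infty^{1/2}.$$
*Thus $D_n$ obeys (1.3) if and only if $\delta\le1/2$ or $d=0$.*

*(b) If $h_n=n^{-1/2}(\log n)^{-a}$ with $a\ge0$, and $f(u_0)>0$, then $D_n$ obeys (1.2) with the constant multiplied by $\{1+(q\wedge2)a\}^{1/2}$.*

The reason for these formulas is as follows. The fluctuation of $\hat f_n(u;\vartheta)$ is renewed when $\vartheta$ moves by many bandwidths. A ball of radius $n^{-1/2}$ therefore holds about $N_n^q$ nearly independent values. While the sample size doubles, $\hat\theta_n$ follows an approximately Brownian path and visits about $N_n^{q\wedge2}$ of them. At most about $n^\alpha$ of these are seen at refitting times. A direction that only translates the residuals does not affect a supremum over $u$, which is why $d$ replaces $q$ in (2.4).

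### 2.2 Applications

For regular bandwidth sequences, the oracle is strongly consistent at a point as soon as $nh_n/L_n\to\infty$ (Deheuvels, 1974). The residual-based estimator needs more.

**Proposition 2.1.** *Assume (C1)–(C6), $K\ge0$, $f(u_0)>0$ and $nh_n/L_n\to\infty$. If $nh_n/\log n\to\infty$, then $\hat f_n(u_0)\to f(u_0)$ almost surely. Otherwise $\limsup_n\hat f_n(u_0)>f(u_0)$ almost surely.*

Next we ask what follows from (2.2) alone. This is the type of assumption made by Liebscher (1999) and in Remark 2.1 of Kato (2009).

**Proposition 2.2.** *Assume (C1)–(C4), $nh_n/\log n\to\infty$, $\alpha=1$ and $f(u_0)>0$.*

*(a) For every estimator satisfying (2.2), relations (2.3) and (2.4) hold with "$\le$" when $\Gamma_n(k)$ is replaced by $k\log N_n$, and (2.5) holds with "$\ge$". In particular, $D_n$ obeys (1.3) whenever $\delta\le1/2$.*

*(b) Suppose that (C6) holds and that some estimator satisfies (C5). Then there is an estimator satisfying (2.2) that attains the pointwise bound in (a), with the plus sign.*

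Thus the saturation at two comes from the path of the estimator and does not follow from its rate.

## 3 Examples

We revisit the four models in Section 3 of Kato (2009), where sufficient conditions for (C1) are discussed. We assume (C1), (C3), (C4) and $nh_n/L_n\to\infty$.

The vector $\mathbf X_0$ has a Lebesgue density. Hence (C6) holds whenever the components of $\dot m(\cdot;\theta)$ are real analytic and linearly independent.

To check (C5), let $\hat\theta_n$ be a strongly consistent root of $\sum_{t\le n}\Psi(X_t,\mathbf X_{t-1};\vartheta)=0$. Suppose that at $\theta$ the summands are martingale differences with nonsingular covariance, that $\Psi$ and its derivative $\dot\Psi$ have moments of order greater than two, and that $\mathrm E\dot\Psi$ is nonsingular. Suppose also that the second derivatives have an integrable bound near $\theta$. Taylor's formula and the law of the iterated logarithm for mixing sequences (Oodaira & Yoshihara, 1971) give
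$$0=\frac1n\sum_{t\le n}\Psi(X_t,\mathbf X_{t-1};\theta)+\big\{\mathrm E\dot\Psi+O(\sqrt{L_n/n})+O(\|\hat\theta_n-\theta\|)\big\}(\hat\theta_n-\theta).$$
Hence (2.1) holds with remainder $O(L_n/n)$.

**Example 3.1** (Linear AR model). Without an intercept, $q=d=p$. With an intercept, $q=p+1$ and $d=p$. Least squares satisfies (C5) if $e_1$ is centered and has a moment of order greater than four. In an AR(1) model with $\alpha=1$, fitting an intercept doubles the extra term in the pointwise law and leaves the uniform law unchanged.

**Example 3.2** (TAR model). Let $m(x;\vartheta)=\vartheta_1xI(x\le0)+\vartheta_2xI(x>0)$, and suppose that $\pi=\mathrm P(X_0\le0)\in(0,1)$. Least squares satisfies (C5) if $e_1$ is centered and $X_0$ has a moment of order greater than four. Condition (C6) fails, because each parameter moves only the residuals of its own regime.

**Proposition 3.1.** *In this model, assume (C1)–(C5), $\alpha=1$, $\delta>1/2$, $nh_n/\log n\to\infty$ and $f(u_0)>0$. Then*
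$$\limsup_{n\to\infty}\pm\sqrt{\frac{nh_n}{2\log N_n}}\,D_n(u_0)=\big(\sqrt\pi+\sqrt{1-\pi}\big)\|K\|_2f(u_0)^{1/2}\quad\text{a.s.}$$

Formula (2.3) would give the factor $\sqrt2$, which is correct only when $\pi=1/2$. So (C6) cannot be omitted from Theorem 2.1.

**Example 3.3** (EXPAR model). Let $m(x;\vartheta)=(\vartheta_1+\vartheta_2e^{-\vartheta_3x^2})x$, with $\theta_2\ne0$ and $\theta_3>0$. Then (C2) and (C6) hold, and $q=d=3$. A strongly consistent least squares estimator satisfies (C5) under the moment conditions of Example 3.2.

**Example 3.4** (Log squared ARCH process). Let $m(\mathbf x;\vartheta)=\log(\vartheta_0+\sum_{j=1}^p\vartheta_je^{x_j})$, with all $\theta_j>0$. Conditions (C2) and (C6) hold. Since $\theta\cdot\dot m_1=1$, we have $q=p+1$ and $d=p$. Gaussian quasi-likelihood corresponds to $\Psi=(e^{X_t-m}-1)\dot m$. A strongly consistent root satisfies (C5) if $\exp(e_1)$ has mean one and a moment of order greater than two.

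## 4 Proofs

### 4.1 Reduction to a random field

Conditions (C1)–(C4) are in force throughout. We write $h,L,N$ for $h_n,L_n,N_n$ and treat two cases together.

- In the *pointwise case*, $U=\{u_0\}$, $\sigma^2=\|K\|_2^2f(u_0)$, $B=L$, $k=q$, and $\Pi$ is the identity on $\mathbb R^q$.
- In the *uniform case*, $U=\mathbb R$, $\sigma^2=\|K\|_2^2\|f\|_\infty$, $B=\log h^{-1}\asymp\log n$ and $k=d$. Here $\Pi$ is the orthogonal projection onto the linear space parallel to the affine subspace that defines $d$.

Put
$$\ell=B+\Gamma_n(k),\quad b_n=(2nh\ell)^{1/2},\quad \rho=L/\sqrt n,\quad \mathbb B=\{x\in\mathbb R^q:\|x\|\le\rho\}.$$
For large $n$, we have $L\le\ell=O(\log n)$ and $\log N=O(\ell)$.

Fix a small $\eta>0$. Constants $C,c$ do not depend on $\eta$, whereas $C_\eta,c_\eta$ may. By regular variation, $h_t/h$ and $b_t/b_n$ are within $C\eta$ of one for $n\le t\le(1+3\eta)n$ and large $n$. A sequence of integers is *lacunary* if the ratios of successive terms have lower limit greater than one. "Eventually" means almost surely for all large $n$ in the sequence under consideration.

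Write $\mathrm E_{t-1}=\mathrm E[\,\cdot\,|\mathcal F_{t-1}]$, $M_t=M(\mathbf X_{t-1})$ and $\Delta_t(x)=m(\mathbf X_{t-1};\theta+x)-m(\mathbf X_{t-1};\theta)$. On $\mathbb B$, the function $\Delta_t$ is $M_t$-Lipschitz and $|\Delta_t(x)-\dot m_t\cdot x|\le M_t\|x\|^2$. Define
$$\xi_t(a,h')=K\Big(\frac{e_t-a}{h'}\Big)-\int K\Big(\frac{y-a}{h'}\Big)f(y)\,dy,\qquad \xi_t(a)=\xi_t(a,h).$$
For $\mathcal F_{t-1}$-measurable $a$, these are bounded martingale differences, and
$$\mathrm E_{t-1}\xi_t(a)^2=h\|K\|_2^2f(a)+O(h^2).\tag{4.1}$$
Our random field is
$$Z(u,x)=\sum_{n_0<t\le n}\xi_t(u+\dot m_t\cdot x),\qquad n_0=[n/\sqrt{\log n}].$$
By the ergodic theorem, the event $G=\{\sum_{n_0<t\le n}M_t\le2n\mathrm EM_1\}$ holds eventually.

We use Freedman's (1975) inequality in the following form. If a martingale $Y$ starts at zero and has increments bounded by $c$, and $V$ is the sum of its conditional variances, then
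$$\mathrm P\Big(\max_j|Y_j|>\sqrt{2vy}+2cy,\ V\le v\Big)\le2e^{-y}.\tag{4.2}$$
In particular, for a sum of bounded nonnegative adapted variables, the probability that the sum exceeds $C(v+y)$ while its compensator is at most $v$ is at most $2e^{-y}$.

**Lemma 4.1.** *Let $a$ and $\varepsilon>0$ be $\mathcal F_{t-1}$-measurable, and let $h'\in[h/2,2h]$. There is an $\mathcal F_t$-measurable variable $\omega_t=\omega_t(a,h',\varepsilon)\in[0,C]$, with $\mathrm E_{t-1}\omega_t\le Ch\varepsilon$, such that*
$$|K((e_t-\tilde a)/\tilde h)-K((e_t-a)/h')|\le\omega_t$$
*whenever $\tilde h\in[h/2,2h]$ and $|\tilde a-a|\vee|\tilde h-h'|\le\varepsilon h$.*

*Proof.* If either argument of $K$ lies in $[-1,1]$, the two arguments differ by at most $4\varepsilon$. Take $\omega_t=|dK|([y-4\varepsilon,y+4\varepsilon])$ with $y=(e_t-a)/h'$. Since $f$ is bounded, Fubini's theorem gives the bound on the mean. □

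**Lemma 4.2.** *Suppose that $nh/\log n\to\infty$. Along any lacunary sequence, eventually*
$$\big|th_t\{\hat f_t(u;\vartheta)-\mathrm Ef_t(u)\}-Z(u',x)\big|\le C\sqrt\eta\,b_n$$
*for all $n\le t\le(1+3\eta)n$, all $u,u'\in U$ with $|u-u'|\le\eta h$, and all $x,\vartheta-\theta\in\mathbb B$ with $\|\vartheta-\theta-x\|\le(2\sqrt q+4)\eta h$.*

*Proof.* For a large constant $C_1$, we have $\max_{t\le2n}(|e_t|+M_t)=o(n^{C_1})$ almost surely, and $n\mathrm P(|e_1|>n^{C_1}/2)\to0$. Both quantities being compared are then uniformly $o(1)$ at locations outside $[-n^{C_1},n^{C_1}]$. So we may restrict $U$ to $[-2n^{C_1},2n^{C_1}]$.

For $\tau=(u,x,h',s)\in U\times\mathbb B\times[h/2,2h]\times\{0,1\}$, put
$$a_t(\tau)=u+(1-s)\dot m_t\cdot x+s\Delta_t(x),\qquad Y_j(\tau)=\sum_{t\le j}\xi_t(a_t(\tau),h').$$
Use the distance $(|u-\tilde u|+\|x-\tilde x\|+|h'-\tilde h'|)/h+\eta|s-\tilde s|$. Since $\rho^2=o(h)$, the function $a_t$ is $M_th$-Lipschitz for large $n$. There are $\eta4^{-i}$-nets $\mathcal N_i$ with $\log|\mathcal N_i|\le C(\ell+i)$.

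Let $J$ be the least integer with $4^{-J}\le\{\ell/(nh)\}^{1/2}$, and let $y_i$ be a large constant times $\ell+i$. Apply Lemma 4.1 and (4.2) on the event $\sum_{t\le2n}M_t\le3n\mathrm EM_1$, which holds eventually. Outside an event of probability $O(e^{-2\ell})$, the following bounds hold for all $j\le2n$.

1. If $i\le J$ and $\tau,\tilde\tau\in\mathcal N_i\cup\mathcal N_{i+1}$ are within $C\eta4^{-i}$, then $|Y_j(\tau)-Y_j(\tilde\tau)|\le C(\eta4^{-i}nhy_i)^{1/2}+Cy_i$.
2. If $\tau\in\mathcal N_J$ and $\tilde\tau$ is any point within $\eta4^{-J}$, then $|Y_j(\tau)-Y_j(\tilde\tau)|\le C\eta4^{-J}nh+Cy_J$. Here the difference is dominated by $\sum_{t\le2n}(\omega_t+\mathrm E_{t-1}\omega_t)$, with $\varepsilon=M_t\eta4^{-J}$.
3. If $\tau\in\mathcal N_0$ and $n\le j\le(1+3\eta)n$, then $|Y_{n_0}(\tau)|+|Y_j(\tau)-Y_n(\tau)|\le C(\eta nhy_0)^{1/2}+Cy_0$.

The exceptional probabilities are summable, because $e^{-2\ell}\le(\log n)^{-2}$. Adding the bounds along chains gives
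$$|Y_t(u,\vartheta-\theta,h_t,1)-Z(u',x)|\le C\sqrt\eta\,b_n+C(J+1)^2\ell.$$
The last term is $o(b_n)$, since $J=O(\log(nh/\ell))$ and $nh/\ell\to\infty$. Finally, as $f$ is Lipschitz, $Y_t(u,\vartheta-\theta,h_t,1)$ differs from $th_t\{\hat f_t(u;\vartheta)-\mathrm Ef_t(u)\}$ by $O(nh\rho)=O(\sqrt{hL}\,b_n)=o(b_n)$. □

### 4.2 The path of the estimator

In this subsection we assume (C5) and $nh\to\infty$. The first lemma uses the classical device of conditioning a Markov chain on a skeleton.

**Lemma 4.3.** *(a) If $\Pi$ is an orthogonal projection of rank $k\ge1$, then for $j,r\ge1$,*
$$\mathrm E\sup_y\mathrm P(\|\Pi S_j-y\|\le r\mid\mathcal F_0)\le C(r/\sqrt j)^k.$$
*(b) For every $R$ there are $c,r_0,j_0>0$ such that*
$$\mathrm P(S_j\in y+[0,r)^q)\ge c(r/\sqrt j)^q$$
*whenever $j\ge j_0$, $r_0\le r\le\sqrt j$ and $\|y\|\le R\sqrt j$.*

*Proof.* Deleting the first and last $[\sqrt l]$ terms changes $S_l/\sqrt l$ by $o(1)$ in $L_2$. By (C1), what remains is asymptotically independent of $(\mathbf X_0,\mathbf X_l)$ in total variation. The martingale central limit theorem therefore shows that the conditional law of $S_l/\sqrt l$ given $(\mathbf X_0,\mathbf X_l)$ converges weakly, in probability, to a nondegenerate normal law.

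Take $q+1$ open balls such that no hyperplane meets all of them. For some fixed $l$, the conditional law charges all these balls with positive probability. A law not carried by a hyperplane has a characteristic function bounded in modulus by $e^{-c\|w\|^2}$ on $\|w\|\le c$, for some $c>0$. Hence there is a set of *good* pairs $(\mathbf X_0,\mathbf X_l)$, of positive probability, on which this bound holds for the conditional law of $S_l$ with a single $c$.

Given $\mathbf X_0,\mathbf X_l,\mathbf X_{2l},\dots$, the sums over successive blocks are independent, by the Markov property. For a bounded, centered, stationary and geometrically mixing sequence, the moment of order $2a$ of a sum of $j$ terms is $O(j^a)$ for each integer $a\ge1$ (Yokoyama, 1980). Thus a fixed positive fraction of the first $[j/l]$ blocks is good, except with probability $O(j^{-q})$. It follows that
$$\mathrm E\big|\mathrm E[e^{\mathrm iw\cdot S_j}|\mathcal F_0]\big|\le Ce^{-cj\|w\|^2}+Cj^{-q},\qquad\|w\|\le c.\tag{4.3}$$
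Part (a) now follows from Esseen's (1966) inequality for a random vector $Y$ in $\mathbb R^k$:
$$\sup_y\mathrm P(\|Y-y\|\le r)\le Cr^k\int_{\|w\|\le c/r}|\mathrm Ee^{\mathrm iw\cdot Y}|\,dw.$$

For (b), take a nonzero real Schwartz function $\varphi$ with $|\varphi|\le1$ and Fourier support in $\|w\|\le c/2$. For large $T$, the function $\Phi(y)=\varphi(y)^2(1-\|y\|^2/T^2)$ has a positive integral and Fourier support in $\|w\|\le c$. Also, $\Phi(y)\le I(\|y\|\le T)$.

By Fourier inversion, (4.3) and the central limit theorem, $j^{q/2}\mathrm E\Phi(S_j-y)$ equals $\int\Phi$ times the limiting normal density at $y/\sqrt j$, up to a uniform $o(1)$. So every ball of radius $T$ with center of norm $O(\sqrt j)$ has probability at least $cj^{-q/2}$. A cube of side $r\ge r_0$ contains $cr^q$ disjoint balls of this radius. □

Put
$$n_1=n+[\eta n],\quad \mathcal T_n=\mathcal T\cap(n_1,(1+3\eta)n],\quad r=\eta\sqrt n/N,\quad g=[\sqrt r].$$
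Note that $r/n=\eta(h\wedge n^{-1/2})$. If $nh/\log n\to\infty$, then $\sum r^{-3/2}<\infty$ along every lacunary sequence.

For $z\in r\mathbb Z^q$, define the path started from $z$ by
$$x_t(z)=(z+S_t-S_{n_1})/t,\qquad t\in\mathcal T_n.$$
The true starting point is approximated by the point $\zeta\in r\mathbb Z^q$ for which
$$S_{n_0-g}+(S_n-S_{n_0})+(S_{n_1-g}-S_{n+g})\in\zeta+[0,r)^q.$$

Consider the four blocks of variables $X_t$ with indices in
$$(-\infty,n_0-g],\quad(n_0-p,n],\quad(n+g-p,n_1-g],\quad(n_1-p,2n].$$
The second, the *field block*, determines $Z$ and $G$. The fourth, the *path block*, determines all the $x_t(z)$. Let $\mathrm P^*$ be the product of the laws of the four blocks. For fixed $R\ge1$, put $A=\{\|S_n-S_{n_0}\|\le R\sqrt n\}$.

Call a sequence of values of $n$ *sparse* if, from some point on, $n_0-g$ is at least twice the preceding term. The sequence $j^j$ is sparse and lacunary, and $\sum1/\log n=\infty$ along it.

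**Lemma 4.4.** *Let $n$ run through a sequence with $\sum r^{-3/2}<\infty$. Let $\mathcal E_z$, $z\in r\mathbb Z^q$, be events determined by the field and path blocks.*

*(a) Eventually, $\max_{t\in\mathcal T_n}\|\hat\theta_t-\theta-x_t(\zeta)\|\le(\sqrt q+2)r/n$.*

*(b) $\mathrm P(\mathcal E_\zeta)\le C_\eta N^{-q}\sum_z\mathrm P^*(\mathcal E_z)+Cr^{-3/2}$.*

*(c) If the sequence is sparse and*
$$\sum_nN^{-q}\sum_{\|z\|\le R\sqrt n}\mathrm P^*(\mathcal E_z\cap A)=\infty,$$
*then almost surely $\mathcal E_\zeta$ occurs infinitely often.*

*Proof.* The definition of $\zeta$ omits $3g$ terms of $S_{n_1}$. Their sum has norm greater than $r$ with probability at most $Cg/r^2\le Cr^{-3/2}$. Together with (2.1), this gives (a).

The joint law of the blocks is within $3\beta(g-p)=O(r^{-3/2})$ of $\mathrm P^*$ in total variation. Under $\mathrm P^*$, condition on all blocks except the third. By Lemma 4.3(a), the conditional probability of $\zeta=z$ is at most $C_\eta N^{-q}$. This gives (b).

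By Lemma 4.3(b), the same conditional probability is at least $c_\eta N^{-q}$ when $A$ holds, $\|z\|\le R\sqrt n$ and $\|S_{n_0-g}\|\le\sqrt n$. Consequently
$$\mathrm P(\mathcal E_\zeta|\mathcal F_{n_0-g})\ge c_\eta I(\|S_{n_0-g}\|\le\sqrt n)\,N^{-q}\sum_{\|z\|\le R\sqrt n}\mathrm P^*(\mathcal E_z\cap A)-\varepsilon_n,$$
where $\varepsilon_n\ge0$ and $\mathrm E\varepsilon_n=O(r^{-3/2})$. The indicator is eventually one, by the law of the iterated logarithm. By sparseness, the events at earlier terms of the sequence belong to $\mathcal F_{n_0-g}$. Lévy's conditional Borel–Cantelli lemma gives (c). □

Call a subset of $\mathbb B$ *separated* if $\|\Pi(x-x')\|>Lh$ for any two of its points.

**Lemma 4.5.** *Let $k\ge1$ and $0<k'<k\wedge2$. For large $n$ and each $\|z\|\le R\sqrt n$, with probability at least $1/2$, the set $\{x_t(z):t\in\mathcal T_n\}$ contains a separated set of size at least $c_\eta\{n^\alpha\wedge(N/L)^{k'}\}$.*

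*Proof.* By Doob's inequality, the path lies in $\mathbb B$ with probability tending to one. This settles the case $N\le L$.

Suppose that $N>L$, so that $nh=\sqrt n/N$. Call $(s,t)$ close if $\|\Pi(x_t(z)-x_s(z))\|\le Lh$. For $s<t$, the vector $x_t(z)-x_s(z)$ equals $(S_t-S_s)/t$ plus an $\mathcal F_s$-measurable vector. By Lemma 4.3(a), the pair is close with probability at most $C(L/N)^{k'}\{n/(t-s)\}^{k'/2}$.

The set $\mathcal T_n$ has $T\asymp n^\alpha$ elements, with gaps of order $n/T$. Since $k'<2$, the expected number of close ordered pairs, including the diagonal, is at most $T+C_\eta T^2(L/N)^{k'}$. By Turán's theorem, if the number of such pairs is $V$, there are at least $T^2/V$ times no two of which are close. Markov's inequality completes the proof. □

### 4.3 Lower bounds for the field

Fix a Borel set $\mathcal A\subset\mathbb R^p$, and put $\chi_t=I(\mathbf X_{t-1}\in\mathcal A)$. Suppose that $\pi=\mathrm E\chi_1>0$. For each $n$, take nonrandom points $(u_i,x_i)\in\mathbb R\times\mathbb B$, and let $H$ be the logarithm of their number. Put $a_{ti}=u_i+\dot m_t\cdot x_i$, and suppose that
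$$\max_i\big|\|K\|_2^2f(u_i)-\sigma^2\big|\to0,\qquad\max_{i\ne j}\mathrm P(\chi_1=1,\ |a_{1i}-a_{1j}|\le2h)\to0.\tag{4.4}$$
The next two lemmas hold for every such sequence of families, also along subsequences of $n$. They are therefore uniform over families that satisfy their hypotheses uniformly. Their proofs also apply with $-K$ in place of $K$.

**Lemma 4.6.** *If (4.4) holds, $H\to\infty$, $H=o(nh)$ and $n'\asymp n$, then*
$$\max_i\sum_{t\le n'}\chi_t\xi_t(a_{ti})\ge(1-o_p(1))\,\sigma(2\pi n'hH)^{1/2}.$$

*Proof.* Let $Y_{ti}$ be the partial sums. Put $v=\pi\sigma^2n'h$ and $\lambda=(2H/v)^{1/2}\to0$. Fix $\gamma>0$. By (4.1), (4.4) and the ergodic theorem,
$$\Lambda_{ti}(\gamma):=\sum_{s\le t}\log\mathrm E_{s-1}e^{\gamma\lambda\chi_s\xi_s(a_{si})}=\{\gamma^2t/n'+o_p(1)\}H,$$
uniformly in $i$ and $t\le n'$. The process $W_t(\gamma)=e^{-H}\sum_i\exp\{\gamma\lambda Y_{ti}-\Lambda_{ti}(\gamma)\}$ is a positive martingale with mean one, so its maximum is $O_p(1)$. Thus, uniformly in $t$,
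$$\sum_ie^{\gamma\lambda Y_{ti}}\le\exp[\{1+\gamma^2t/n'+o_p(1)\}H].\tag{4.5}$$

Let $W_t=W_t(1)$, and let $w_{ti}$ be the proportion of $W_t$ contributed by its $i$th term. Then $W_t/W_{t-1}=1+\bar\phi_t$, where $\bar\phi_t=\sum_iw_{t-1,i}\phi_{ti}$ and
$$\phi_{ti}=\frac{e^{\lambda\chi_t\xi_t(a_{ti})}}{\mathrm E_{t-1}e^{\lambda\chi_t\xi_t(a_{ti})}}-1,\qquad|\phi_{ti}|\le C\lambda\chi_t\{I(|e_t-a_{ti}|\le h)+h\}.\tag{4.6}$$
Consequently
$$\mathrm E_{t-1}\bar\phi_t^2\le C\lambda^2h\Big\{h+\sum_{i,j}w_{t-1,i}w_{t-1,j}\chi_tI(|a_{ti}-a_{tj}|\le2h)\Big\}.$$

Let $T$ be the first $t\le n'$ with $\max_iw_{ti}>1/H$, or $n'$ if there is none. For $t\le T$, the diagonal of the double sum is at most $1/H$.

For the off-diagonal part, put $s=(t-1-[1/\lambda])\vee0$. Each step changes a weight by a factor of at most $e^{C\lambda}$, so $w_{t-1,i}\le Cw_{si}$. With the weights taken at time $s$, the off-diagonal sum is a $[0,1]$-valued function of $\mathbf X_{t-1}$ and $\mathcal F_s$-measurable variables. Its mean is at most the second maximum in (4.4) plus $\beta([1/\lambda]-p)$. This also holds when $s=0$, since the weights are then nonrandom.

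Therefore $\mathrm E\sum_{t\le T}\bar\phi_t^2=o(H)$. Since $|\bar\phi_t|\le C\lambda$,
$$\log W_T\ge\sum_{t\le T}\bar\phi_t-\sum_{t\le T}\bar\phi_t^2\ge-o_p(H).\tag{4.7}$$

Put $y=\max_i\lambda Y_{Ti}/H$. On the event $T<n'$, (4.7) and the definition of $T$ give $y\ge1+T/n'-o_p(1)$. Comparing this with (4.5) for $\gamma>1$ gives $T/n'\ge1/\gamma-o_p(1)$. Hence $y\ge1+1/\gamma-o_p(1)$.

On the event $T=n'$, (4.7) gives $\sum_ie^{\lambda Y_{Ti}}\ge e^{(2-o_p(1))H}$. Using (4.5) with $\gamma<1$, we obtain $2\le(1-\gamma)y+1+\gamma^2+o_p(1)$. Hence $y\ge1+\gamma-o_p(1)$.

Letting $\gamma\to1$ shows that $y\ge2-o_p(1)$ in both cases. The maximizing index $i$ is $\mathcal F_T$-measurable, so $Y_{n'i}-Y_{Ti}=O_p(\sqrt{nh})$. Since $2H/\lambda=(2vH)^{1/2}$ and $H\to\infty$, the lemma follows. □

**Lemma 4.7.** *Assume (C5), (4.4) with $\chi_t\equiv1$, and $H+L=o(nh)$. There is $R$, depending only on the model and on $\psi$, such that for every $\epsilon\in(0,1)$ and large $n$,*
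$$\mathrm P\Big(\Big\{\max_iZ(u_i,x_i)\ge(1-\epsilon)\sigma\sqrt{2nh(H+L)}\Big\}\cap A\Big)\ge\frac1{2\log n}.$$

*Proof.* Passing to subsequences, we may assume that $H/(H+L)\to s\in[0,1]$. If $s=1$, use Lemma 4.6 and Chebyshev's inequality.

Otherwise, split $(n_0,n]$ into consecutive intervals $J_1$ and $J_2$ with $|J_1|=[sn]$. Let $i^*$ maximize the sum over $J_1$, with $i^*=1$ if $s=0$. By Lemma 4.6, this sum is at least $(s-o_p(1))\sigma\sqrt{2nh(H+L)}$.

Put $v=\sigma^2|J_2|h$, and now define $\lambda$ by $\lambda^2v/2=(1-\epsilon)L$. With $\phi_{ti}$ as in (4.6), let
$$d\mathrm Q/d\mathrm P=\prod_{t\in J_2}(1+\phi_{ti^*}).$$
The two measures agree up to the end of $J_1$. By (4.6), $\mathrm E(d\mathrm Q/d\mathrm P)^2\le e^{CL}$. Hence events with $\mathrm P$-probability $O(n^{-c})$ have $\mathrm Q$-probability tending to zero.

Let $\mu_t=(\mathrm E_{t-1}\|\psi_t\|^\kappa)^{2/\kappa}$. This is a function of $\mathbf X_{t-1}$ with a moment of order $\kappa/2>1$. Except with $\mathrm P$-probability $O(n^{-c})$,
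$$\rho\sum_{t\le n}M_t\le n^{3/4},\qquad\sum_{t\le n}\mu_t\le2n\mathrm E\mu_1.\tag{4.8}$$
The first bound follows from Markov's inequality. For the second, truncate $\mu_t$ at $n^{1/4}$, then apply (C1) and Chebyshev's inequality to the bounded part and Markov's inequality to the rest. Thus (4.8) holds with $\mathrm Q$-probability tending to one.

Let $Y=\sum_{t\in J_2}\xi_t(a_{ti^*})$. Under $\mathrm Q$, its summands have conditional means $(1+O(\lambda))\lambda\mathrm E_{t-1}\xi_t(a_{ti^*})^2$ and conditional variances $O(h)$. By (4.1) and (4.8), in $\mathrm Q$-probability,
$$Y/(\lambda v)\to1,\qquad L^{-1}\log(d\mathrm Q/d\mathrm P)\to1-\epsilon.$$
Here $\lambda v\sim\sqrt{1-\epsilon}\,(1-s)\sigma\sqrt{2nh(H+L)}$. So $Z(u_{i^*},x_{i^*})$ exceeds the required level with $\mathrm Q$-probability tending to one.

It remains to control $A$. Hölder's inequality and (4.6) give
$$\|\mathrm E^{\mathrm Q}_{t-1}\psi_t\|\le C\lambda h^{1-1/\kappa}\mu_t^{1/2},\qquad \mathrm E^{\mathrm Q}_{t-1}\|\psi_t\|^2\le2\mu_t.$$
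On (4.8), the drift of $S_n-S_{n_0}$ is $O(\sqrt{nL}\,h^{1/2-1/\kappa})=o(\sqrt n)$, and its conditional variances add up to at most $4n\mathrm E\mu_1$. Chebyshev's inequality for the stopped martingale gives $\mathrm Q(A)\ge3/4$ for a large $R$ that does not depend on $s$ or $\epsilon$.

The event in the lemma, intersected with $\{d\mathrm Q/d\mathrm P\le e^L\}$, thus has $\mathrm Q$-probability at least $1/2$. Its $\mathrm P$-probability is at least $e^{-L}/2$. □

### 4.4 Proofs of Theorems 2.1 and 2.2

Fix a small $\epsilon>0$. Each conclusion below is reached by letting $\eta$ and $\epsilon$ tend to zero through countable sets. Unless stated otherwise, $n$ runs through $[(1+\eta/2)^j]$. The intervals $((1+2\eta)n,(1+3\eta)n]$ then cover all large integers, and $t$ ranges over these intervals.

**Step 1. (A fixed parameter value)** In the pointwise case, put $Z^*(x)=|Z(u_0,x)|$. In the uniform case, let $Z^*(x)$ be the maximum of $|Z(u,x)|$ over $u\in\eta h\mathbb Z$ with $|u|\le n^{C_1}$. The other locations are negligible, as in Lemma 4.2. We claim that, for nonrandom $x\in\mathbb B$ and $0\le\Gamma=O(\ell)$,
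$$\mathrm P\Big(G\cap\big\{Z^*(x)>(1+\epsilon)^2\sigma\sqrt{2nh(B+\Gamma)}\big\}\Big)\le C_\eta e^{-\Gamma}(\log n)^{-1-\epsilon}.\tag{4.9}$$

On $G$, the conditional variances of $Z(u,x)$ add up to at most $nh\{\|K\|_2^2f(u)+o(1)\}$, uniformly in $u$ and $x$. Apply (4.2) with $y=(1+\epsilon)B+\Gamma=o(nh)$. This settles the pointwise case. It also settles the $O(1/(\eta h))$ grid points in any fixed bounded interval.

Since $f$ vanishes at infinity, we can choose the interval so that, outside it, (4.2) applies with $y$ equal to an arbitrarily large multiple of $\log n$. This handles the polynomially many remaining points and proves (4.9).

**Step 2. (Covering the ball)** Take an $(r/n)$-net of $\Pi\mathbb B$ with at most $C_\eta(LN)^k$ points. Apply (4.9) at these points with $\Gamma=k\log N$. The resulting probabilities, $C_\eta L^k(\log n)^{-1-\epsilon}$, are summable.

By (2.2), $\hat\theta_{\nu(t)}-\theta$ is eventually within $r/n$ of a point $x\in\mathbb B$ such that $\Pi x$ belongs to the net. In the uniform case, $c(x)=\dot m_1\cdot(x-\Pi x)$ is a nonrandom function of $x$, and $Z(u',x)=Z(u'+c(x),\Pi x)$. We may choose $u'$ within $\eta h$ of any given $u$ so that $u'+c(x)\in\eta h\mathbb Z$. In both cases, Lemma 4.2 gives, eventually,
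$$th_t\sup_{u\in U}|D_t(u)|\le(1+\epsilon)^2\sigma\sqrt{2nh(B+\Gamma)}+C\sqrt\eta\,b_n.\tag{4.10}$$

**Step 3. (Covering the path)** Construct $\mathcal S\subset\mathcal T_n$ as follows. Start with $\min\mathcal T_n$. After selecting $s$, select the first later $s'\in\mathcal T_n$ with $\|S_{s'}-S_s\|>r$ or $s'-s>r/\rho$.

By orthogonality of martingale increments between stopping times, the expected number of selections of the first kind is at most $Cn/r^2$. There are at most $n\rho/r$ of the second kind. Also, $|\mathcal T_n|\le Cn^\alpha$. Hence
$$\mathrm E|\mathcal S|\le C_\eta Le^{\Gamma},\qquad\text{where now }\Gamma=(2\log N)\wedge(\alpha\log n).$$

For $\|z\|\le n\rho$, let $\mathcal E_z$ be the event that the event in (4.9) occurs at some $x_s(z)\in\mathbb B$ with $s\in\mathcal S$. For other $z$, let $\mathcal E_z$ be empty. Under $\mathrm P^*$, the field is independent of the path. So Lemma 4.4(b) and (4.9) give the summable bound
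$$\mathrm P(\mathcal E_\zeta)\le C_\eta L^{q+1}(\log n)^{-1-\epsilon}+Cr^{-3/2}.$$

Eventually $\|\zeta\|\le n\rho$, all $x_s(\zeta)$ lie in $\mathbb B$, and $s'=\nu(t)$ belongs to $\mathcal T_n$. Let $s$ be the last selected time not exceeding $s'$. Then
$$\|x_{s'}(\zeta)-x_s(\zeta)\|=\|S_{s'}-S_s-(s'-s)x_s(\zeta)\|/s'\le2r/n.$$
Lemmas 4.4(a) and 4.2 now give (4.10) with the present $\Gamma$. The smaller of the values of $\Gamma$ in Steps 2 and 3 is $\Gamma_n(k)$. This proves "$\le$" in (2.3) and (2.4).

**Step 4. (The upper limits are attained)** Let $n$ run through $j^j$, and take $R$ from Lemma 4.7. In the uniform case, let $\mathcal U$ be a grid of spacing $3h$ in an interval of length $1/\log n$ centered at a maximizer of $f$. In the pointwise case, let $\mathcal U=\{u_0\}$.

Fix $\|z\|\le R\sqrt n$. Under $\mathrm P^*$, condition on a path block for which Lemma 4.5 supplies a separated set. If $k=0$, use a single point of the path in $\mathbb B$ instead. Let the family $(u_i,x_i)$ be the product of $\mathcal U$ and this set.

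We check (4.4). Its first part is clear. For two members with the same $x_i$, the probability in its second part is zero. For the other pairs, it is at most
$$\sup_{v,a}\mathrm P(|v\cdot\dot m_1-a|\le2/L).$$
Here $v$ ranges over the unit vectors in the range of $\Pi$, with $a=0$ in the pointwise case and $a\in\mathbb R$ in the uniform case. By (C6), $\mathrm P(v\cdot\dot m_1=a)=0$ for all these pairs $(v,a)$. Compactness of the sphere and tightness of $\dot m_1$ show that the supremum tends to zero.

We have $H=O(\log n)$. If $k'$ is close enough to $k\wedge2$, or if $k=0$, then $H+L\ge(1-\epsilon)\ell$ for large $n$. Let $\mathcal E_z$ be the event that $Z(u,x_s(z))\ge(1-\epsilon)^2\sigma b_n$ for some $u\in\mathcal U$ and $s\in\mathcal T_n$ with $x_s(z)\in\mathbb B$. Lemma 4.7 gives
$$\mathrm P^*(\mathcal E_z\cap A)\ge1/(4\log n).$$

There are at least $cN^q$ admissible points $z$. By Lemma 4.4(c), $\mathcal E_\zeta$ occurs infinitely often. By Lemmas 4.4(a) and 4.2, for infinitely many $n$ there is $s\in\mathcal T_n$ with
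$$sh_s\sup_{u\in U}D_s(u)\ge\{(1-\epsilon)^2\sigma-C\sqrt\eta\}b_n.$$
The same argument applies to $-Z$. This completes the proof of (2.3) and (2.4).

**Step 5. (The lower limit)** Consider the uniform case, with $\mathcal U$ as above, and fix $x\in\mathbb B$. Given the past, $e_s-\dot m_s\cdot x$ has density $f(\cdot+\dot m_s\cdot x)$, which is uniformly within $CM_s\rho$ of $f$. On an enlarged space, successive maximal couplings give iid variables $e_s^*$ with density $f$. On the event $e_s^*\ne e_s-\dot m_s\cdot x$, both variables have conditional subdensities bounded by $CM_s\rho$.

Let $Z^\circ(u)$ be $Z(u,0)$ computed from the $e_s^*$. On $G$, the number of mismatches for which either variable lies within $h$ of $u$ has compensator $O(nh\rho)=o(b_n)$. The centering terms also differ by $O(nh\rho)$. By (4.2), on $G$,
$$\max_{u\in\mathcal U}|Z(u,x)-Z^\circ(u)|\le\epsilon\sigma\sqrt{2nhB},$$
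except with probability $C|\mathcal U|e^{-c\epsilon b_n}$. Note that $b_n/\log n\to\infty$.

For $Z^\circ$ we use the standard Poissonization argument; compare Einmahl & Mason (2000). Replace the sample size $n-n_0$ by a Poisson variable with that mean, keeping the centering fixed. The sums at distinct $u\in\mathcal U$ become independent. Their log moment generating functions are $(1+o(1))\lambda^2\sigma^2nh/2$ as $\lambda\to0$, uniformly in $u$. By the Gärtner–Ellis theorem, each sum exceeds $(1-\epsilon)\sigma\sqrt{2nhB}$ with probability $h^{(1-\epsilon)^2+o(1)}\ge h^{1-\epsilon}$.

The Poisson variable equals its mean with probability at least $c/\sqrt n$. Therefore
$$\mathrm P\Big(\max_{u\in\mathcal U}Z^\circ(u)\le(1-\epsilon)\sigma\sqrt{2nhB}\Big)\le C\sqrt n\exp(-ch^{-\epsilon}/\log n).$$

Both exceptional probabilities decrease faster than any power of $n$. We may thus take a union bound over an $(r/n)$-net of $\mathbb B$. Eventually $\max_uZ(u,x)\ge(1-2\epsilon)\sigma\sqrt{2nhB}$ at every point of the net. Lemma 4.2 and (2.2) give "$\ge$" in (2.5).

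**Step 6. (Convergence in probability)** Let $t$ run through any lacunary sequence, and put $n=[t/(1+5\eta/2)]$. Repeat Step 3 in the uniform case with $\mathcal S=\{\nu(t)\}$ and $\Gamma=0$. Since $B\asymp\ell$, (4.10) and Step 5 show that the sequence in (2.5) converges almost surely to $\sigma$ along these values of $t$.

Every subsequence has a lacunary subsequence. This proves convergence in probability, and also "$\le$" in (2.5). □

### 4.5 Proofs of the propositions

*Proof of Proposition 2.1.* The first assertion follows from Theorem 2.1. For the second, choose a sequence along which $nh\le C\log n$. Since $nh\to\infty$, we can thin it so that it is sparse and $\sum(nh)^{-3/2}<\infty$. We work in the pointwise case. Lemma 4.2 is not available here, and we use $K\ge0$ in its place.

For every sufficiently small $\eta$ and all large $n$, each separated set of $[e^{\eta nh}]$ points satisfies
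$$\mathrm P\Big(\max_iZ(u_0,x_i)\ge\sigma\sqrt\eta\,nh\Big)\ge3/4.\tag{4.11}$$
Otherwise we could choose counterexamples with $\eta\to0$ and $\eta nh\to\infty$, contradicting Lemma 4.6. Condition (4.4) holds for these sets as in Step 4.

Along our sequence, $N=n^{1/2+o(1)}$. So Lemma 4.5 supplies at least $c_\eta n^c$ separated points on the path. This exceeds $e^{\eta nh}$ when $\eta$ is small, and we keep $[e^{\eta nh}]$ of them.

Put $\omega_{si}=\omega_s(u_0+\dot m_s\cdot x_i,h,C_2\eta M_s)$, where $C_2$ is a large constant. By (4.2) with $y=2\eta nh$, with probability tending to one, $G$ holds and
$$\max_i\sum_{n_0<s\le n}\omega_{si}\le C\eta nh.\tag{4.12}$$
Let $\mathcal E_z$ be the event that $G$ holds and that the path from $z$ contains a set for which (4.12) and the event in (4.11) hold. For large $R$, we have $\mathrm P^*(\mathcal E_z\cap A)\ge1/4$ whenever $\|z\|\le R\sqrt n$. By Lemma 4.4(c), $\mathcal E_\zeta$ occurs infinitely often.

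When it occurs, let $x_i=x_t(\zeta)$ be the maximizing point. By Lemma 4.4(a), (2.2) and $L/n=o(h)$, eventually
$$|\Delta_s(\hat\theta_t-\theta)-\dot m_s\cdot x_i|\vee|h_t-h|\le C_2\eta M_sh.$$
Discard the nonnegative kernel terms with indices outside $(n_0,n]$. On $G$, the centering terms in $Z(u_0,x_i)$ add up to $nh\{f(u_0)+o(1)\}$. Lemma 4.1 therefore gives
$$th_t\hat f_t(u_0)\ge nh\{f(u_0)+\sigma\sqrt\eta-C\eta\}.$$
Since $th_t\le(1+C\eta)nh$, a small fixed $\eta$ gives $\hat f_t(u_0)\ge f(u_0)+\sigma\sqrt\eta/2$ infinitely often. □

*Proof of Proposition 2.2.* Steps 1, 2 and 5 use only (C1)–(C4) and (2.2). They prove (a), since $\log N=o(\log h^{-1})$ when $\delta\le1/2$.

For (b), let $\hat\theta_n$ satisfy (C5). Define a new estimator by maximizing $\hat f_n(u_0;\vartheta)$ over the points of $\Theta\cap(\hat\theta_n+n^{-1}\mathbb Z^q)$ within distance $\sqrt{L/n}$ of $\hat\theta_n$. Break ties lexicographically. The new estimator satisfies (2.2).

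Take a nonempty separated set of at least $c(N/L)^q$ nonrandom points of norm at most $n^{-1/2}$. By Lemma 4.4(c), with events not depending on $z$, the event in Lemma 4.7 occurs infinitely often along $j^j$. On this event, $\|\hat\theta_n-\theta\|\le(R+1)/\sqrt n$ eventually. The search grid then contains a point within $\sqrt q/n$ of $\theta+x_i$, for the maximizing $i$. Since $H+L\ge(1-o(1))(L+q\log N)$, Lemma 4.2 completes the proof. □

*Proof of Proposition 3.1.* Here $\ell\asymp\log N\asymp\log n$. Splitting the sum by regime gives
$$Z(u_0,x)=Z_1(x^{(1)})+Z_2(x^{(2)}),\qquad x=(x^{(1)},x^{(2)}).$$
Put $\pi_1=\pi$ and $\pi_2=1-\pi$. Eventually the conditional variances of $Z_j$ add up to at most $(1+\epsilon)\pi_j\sigma^2nh$, uniformly on $[-\rho,\rho]$. Apply (4.2), with $y=(1+\epsilon)\log N$, at the at most $C_\eta LN$ multiples of $r/n$ in this interval. Lemma 4.2 then gives the upper bound, as in Step 2.

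For the lower bound, apply Lemma 4.6 to each regime, using the multiples of $Lh$ in $[-n^{-1/2},n^{-1/2}]$ on the corresponding axis. Condition (4.4) holds because $\mathrm P(|X_0|\le2/L)\to0$. We obtain a point $x^*$, determined by the field block, such that $\|x^*\|\le\sqrt{2/n}$ and, with probability tending to one,
$$Z(u_0,x^*)\ge(1-\epsilon)(\sqrt{\pi_1}+\sqrt{\pi_2})\,\sigma\sqrt{2nh\log N}.\tag{4.13}$$

Put $y_t=tx^*-(S_t-S_{n_1})$. Let $\mathcal E_z$ be the event that (4.13) holds and $y_t\in z+[0,r)^2$ for some $t\in\mathcal T_n$. For such a $t$, we have $\|x_t(z)-x^*\|\le\sqrt2r/n$.

Under $\mathrm P^*$, condition on the field block. By Lemma 4.3(a), $y_s$ and $y_t$ lie in the same cell with probability at most $Cr^2/|t-s|$. The expected number of ordered pairs sharing a cell is thus at most $Cnr^2\log n$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $3/4$ the number of cells visited is at least
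$$c_\eta n/(r^2\log n)\ge c_\eta N^2/\log n.$$
By Doob's inequality, for large $R$, all these cells have $\|z\|\le R\sqrt n$ with probability at least $3/4$. Also, $A$ and (4.13) hold together with probability at least $1/2$. Hence
$$N^{-2}\sum_{\|z\|\le R\sqrt n}\mathrm P^*(\mathcal E_z\cap A)\ge c_\eta/\log n.$$
Lemmas 4.4 and 4.2, applied along $j^j$, give the lower bound. The other sign is treated by replacing $Z$ with $-Z$. □

## References

Carmona, P. & Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* **124**, 431–457.

Comets, F., Shiga, T. & Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* **9**, 705–723.

Deheuvels, P. (1974). Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Sér. A* **278**, 1217–1220.

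Deheuvels, P. (1997). Strong laws for local quantile processes. *Ann. Probab.* **25**, 2007–2054.

Deheuvels, P. & Mason, D.M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22**, 1619–1661.

Einmahl, U. & Mason, D.M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* **13**, 1–37.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5**, 210–216.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Giné, E. & Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 907–921.

Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* **56**, 47–61.

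Hilgert, N. & Portier, B. (2012). Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models. *Stat. Inference Stoch. Process.* **15**, 105–125. arXiv:0905.2327.

Kato, K. (2009). Estimation of the innovation density in nonlinear autoregressive models with applications. Hiroshima Statistical Research Group Technical Report TR09-05.

Liebscher, E. (1999). Estimating the density of the residuals in autoregressive models. *Stat. Inference Stoch. Process.* **2**, 105–117.

Liu, T. & Zhang, Y. (2020). Law of the iterated logarithm for error density estimators in nonlinear autoregressive models. *Comm. Statist. Theory Methods* **49**, 1082–1098.

Müller, U.U., Schick, A. & Wefelmeyer, W. (2005). Weighted residual-based density estimators for nonlinear autoregressive models. *Statist. Sinica* **15**, 177–195.

Oodaira, H. & Yoshihara, K. (1971). The law of the iterated logarithm for stationary processes satisfying mixing conditions. *Kodai Math. Sem. Rep.* **23**, 311–334.

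Stout, W.F. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* **41**, 2158–2160.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* **52**, 45–57.
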